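# THE APPROXIMABILITY OF MINIMUM HORN EXTENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Horn extension of a partially defined Boolean function $(T,F)$ is a Horn function that is true on $T$ and false on $F$. Makino, Hatanaka, and Ibaraki showed that an extension with an inclusion-minimal set of true vectors can be found in polynomial time, whereas finding one with the fewest true vectors is NP-hard. We determine the best polynomial time approximation ratio for the latter problem, assuming the unique games conjecture and P ≠ NP. We first show that every minimal Horn extension is within a factor of 2 of the minimum. Our main result is that, under the unique games conjecture, approximation within $2-\varepsilon$ is NP-hard for every $\varepsilon>0$. This holds even if $F=\emptyset$ and the number of zeros in each vector of $T$ is bounded by a constant depending on $\varepsilon$. If vectors are weighted by the product distribution with a fixed rational bias $p\in(0,1)$, both results hold with $1/(1-p)$ in place of 2. They also hold for the problem of finding a Horn lower bound of a CNF that rejects the fewest assignments.

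**Key words.** partially defined Boolean function, Horn function, Horn core, union-closed family, approximation, unique games

**AMS subject classifications.** 68Q17, 68W25, 06E30, 05D05

## 1. Introduction.

A collection of labeled binary examples is a *partially defined Boolean function* (pdBf), that is, a pair $(T,F)$ of disjoint subsets of $\{0,1\}^n$. To explain such data, one looks for a function $f$ from a chosen class that is true on $T$ and false on $F$. Horn functions are a common choice, since they can be written as systems of rules and admit fast inference. Boros, Ibaraki, and Makino [4] showed how to find a Horn extension in polynomial time when one exists.

The data rarely determine the extension, so one needs a criterion for choosing it. Suppose that $T$ lists settings under which a machine failed, and that $f$ is to raise an alarm. It is then natural to ask for an extension that raises the alarm as seldom as possible, that is, one with the fewest true vectors. Makino, Hatanaka, and Ibaraki [14] called this a *minimum* Horn extension and proved that finding one is NP-hard. They also gave a polynomial time algorithm for a *minimal* Horn extension, whose set of true vectors is minimal under inclusion. This leaves two questions. How much is lost by accepting a minimal extension, and can any efficient algorithm lose less? To our knowledge, no approximation guarantee has been published for this problem.

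We show that the loss is at most a factor of 2, and that improving this constant is NP-hard under the unique games conjecture (UGC) of Khot [12]. More precisely, let $T^\uparrow$ be the set of vectors lying above some member of $T$. Every minimal Horn extension has between $|T^\uparrow|/2$ and $|T^\uparrow|$ true vectors. Under the UGC, it is NP-hard to distinguish instances whose optimum is near the lower end of this interval from those whose optimum is near the upper end. A proof of the UGC has been announced in a recent preprint [19]. Granting it, our lower bounds become unconditional NP-hardness results. Our reduction does not depend on that preprint.

Related problems have other objectives. Selman and Kautz [20] proposed replacing a CNF by a Horn CNF that implies it. Kavvadias, Papadimitriou, and Sideri [11] showed that the largest Horn subset of an explicitly listed set of models cannot be approximated within any constant factor unless P = NP. Hardness of approximation is also known for the length of a Horn formula [3] and for the number of satisfied Horn clauses [9].

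The difficulty in our lower bound is that the objective simply counts vectors of the cube, so a reduction cannot put weights on the constraints it wishes to test. For example, the reduction of [14] turns a graph $G=(V,E)$ into an instance with optimum $|E|+\tau(G)$, where $\tau(G)$ is the vertex cover number, and the fixed term $|E|$ dominates. We overcome this by taking a power of a graph in which a typical vector tests many constraints at once.

Section 2 fixes notation, and section 3 proves the upper bounds. It uses an observation familiar from the study of union-closed families [1, 10]. Section 4 proves a gap theorem for a graph coloring problem with lists. The closest earlier results concern hypergraph labeling with color lists and are due to Ene and Vondrák [8] and Mirzakhani and Vondrák [17]. We need a stronger form of soundness, in which vertices may hold several colors and almost all vertices may be discarded. The proof follows the method of composing a gap instance with a unique game [15], uses wild-card symbols in the spirit of [2], and relies on a theorem of Dinur, Mossel, and Regev [7]. Section 5 converts the coloring problem into a pdBf and proves the main theorem. Section 6 applies the results to Horn lower bounds of CNFs.

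## 2. Preliminaries.

Write $[n]=\{1,\dots,n\}$. For $v\in\{0,1\}^n$, let $ON(v)$ and $OFF(v)$ be the sets of positions of its ones and zeros. Vectors are ordered componentwise, $v\wedge w$ is their componentwise minimum, and $e_j$ is the $j$th unit vector. For a Boolean function $f$, put $T(f)=f^{-1}(1)$ and $F(f)=f^{-1}(0)$.

We use the conventions of [14]. A disjunctive normal form (DNF) is *Horn* if each term has at most one negative literal, and a function is *Horn* if it has such a DNF. We identify a DNF with the function it defines.

**Proposition 2.1** (see [16]). *A function $f$ is Horn if and only if $v\wedge w\in F(f)$ for all $v,w\in F(f)$.*

A *Horn extension* of $(T,F)$ is a Horn function $f$ with $T\subseteq T(f)$ and $F\subseteq F(f)$. It is *minimal* if no Horn extension $g$ has $T(g)\subsetneq T(f)$. For $v\in T$, put
$$I(v)=\{j\in OFF(v)\mid w_j=1\text{ for all }w\in F\text{ with }w\ge v\}.$$
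A *canonical Horn DNF* has one term $\bigl(\bigwedge_{j\in ON(v)}x_j\bigr)\bar x_{l_v}$ for each $v\in T$, where $l_v\in I(v)$. The negative literal is omitted if $v=(1,\dots,1)$.

**Proposition 2.2** (see [4, 14]). *Every canonical Horn DNF of $(T,F)$ is a Horn extension. If a Horn extension exists, then a canonical Horn DNF exists and can be found in $O(n|T|(|F|+1))$ time.*

Throughout the paper, $p\in(0,1)$ is a fixed rational number, and
$$\mu(w)=p^{|ON(w)|}(1-p)^{|OFF(w)|},\qquad \lambda=\frac{1-p}{p}.$$
For a set $X$ of vectors, put $\mu(X)=\sum_{w\in X}\mu(w)$.

**Problem MIN-H-EXTENSION($p$)**

*Input:* A pdBf $(T,F)$ that has a Horn extension.

*Output:* A Horn DNF of an extension $f$ minimizing $\mu(T(f))$.

The minimum value is denoted by $\mathrm{opt}(T,F)$. An extension $f$ is an *$\alpha$-approximation* if $\mu(T(f))\le\alpha\cdot\mathrm{opt}(T,F)$.

For $p=1/2$, this is the minimum Horn extension problem of [14]. If moreover $F=\emptyset$, passing to the sets $OFF(w)$ gives an equivalent formulation: delete as few sets as possible from the power set of $[n]$, including some prescribed sets, so that the remaining family is closed under union.

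## 3. Minimal versus minimum Horn extensions.

### 3.1. A bound for all minimal extensions.

Let $f$ be a Horn function. For an arbitrary vector $v$ and a false vector $w$, define
$$I(v;f)=\{j\in OFF(v)\mid w'_j=1\text{ for all }w'\in F(f)\text{ with }w'\ge v\},$$
$$N_f(w)=\{j\in ON(w)\mid f(w-e_j)=1\}.$$

**Lemma 3.1.** *Let $f$ be Horn, $w\in F(f)$, and $v\le w$. Then*

(i) *the vector whose set of zeros is $OFF(v)\setminus I(v;f)$ is false; in particular, $I(v;f)\ne\emptyset$ if $f(v)=1$;*

(ii) *$I(v;f)\subseteq N_f(w)$.*

*Proof.* The vector in (i) is the componentwise minimum of the false vectors above $v$, so it is false by Proposition 2.1. If $j\in I(v;f)$, then $w_j=1$ and $w-e_j\ge v$. The vector $w-e_j$ has a zero in position $j$, so it is true by the definition of $I(v;f)$. ∎

The next lemma rests on the fact that a true vector has at most one false upper neighbor (compare [1, 10]).

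**Lemma 3.2.** *Every Horn function $f$ satisfies*
$$\sum_{w\in F(f)}|N_f(w)|\,\mu(w)\le\lambda^{-1}\mu(T(f)).$$

*Proof.* Map each pair $(w,j)$ with $j\in N_f(w)$ to the true vector $w-e_j$. If two different pairs $(w,j)$ and $(w',j')$ had the same image, then $j\ne j'$, and that image would be the false vector $w\wedge w'$. Hence the map is injective. The claim follows from $\mu(w)=\lambda^{-1}\mu(w-e_j)$. ∎

Recall that $T^\uparrow=\{w\mid w\ge v\text{ for some }v\in T\}$.

**Lemma 3.3.** *If $f$ is a Horn extension of $(T,F)$, then so is the function $g$ with $T(g)=T(f)\cap T^\uparrow$.*

*Proof.* Clearly $g$ is true on $T$ and false on $F$. Let $w,w'\in F(g)$. If one of them lies outside $T^\uparrow$, so does $w\wedge w'$. Otherwise both lie in $F(f)$, and so does $w\wedge w'$. ∎

**Theorem 3.1.** *Every Horn extension $f$ of $(T,F)$ satisfies*
$$\mu(T(f))\ge(1-p)\,\mu(T^\uparrow).$$
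*Every minimal Horn extension and every canonical Horn DNF has all its true vectors in $T^\uparrow$, and is therefore a $1/(1-p)$-approximation.*

*Proof.* By Lemma 3.1, $N_f(w)\ne\emptyset$ for each false vector $w\in T^\uparrow$. Lemma 3.2 then gives
$$\mu(T^\uparrow)\le(1+\lambda^{-1})\,\mu(T(f))=\frac{\mu(T(f))}{1-p}.$$
The second assertion follows from Lemma 3.3 for minimal extensions, and from the form of the terms for canonical DNFs. ∎

**Example 3.1.** Let $p=1/2$ and $F=\emptyset$, and let $T$ consist of the vectors with zero sets $\{i,n\}$, $1\le i<n$. Then $|T^\uparrow|=2n$. Choosing $\bar x_n$ in every term gives an extension with $n$ true vectors, which attains the lower bound. Choosing $\bar x_i$ in the $i$th term gives a minimal extension with $2n-2$ true vectors. Thus the factor 2 is asymptotically attained by minimal extensions.

### 3.2. Vectors with few zeros.

The ratio can be improved when the number of zeros is bounded in advance. This shows that the number of zeros in our hard instances has to grow as the ratio approaches 2. The instances in the NP-hardness proof of [14] have two zeros per vector.

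**Theorem 3.2.** *Let $p=1/2$, and fix $k\ge2$. If $(T,F)$ has a Horn extension and every vector in $T$ has at most $k$ zeros, then a $(2-1/k)$-approximation can be found in polynomial time.*

*Proof.* The set $T^\uparrow$ has at most $2^k|T|$ members and can be listed. Call $w\in T^\uparrow$ *exposed* if some index $j_w\in ON(w)$ belongs to $I(v)$ for all $v\in T$ with $v\le w$. Fix one such index for each exposed vector. An exposed vector has at most $k-1$ zeros.

Given a linear order of $[n]$, form the canonical DNF $\varphi$ in which $l_v$ is the first member of $I(v)$. If $w$ is exposed and $j_w$ precedes all of $OFF(w)$, then $\varphi(w)=0$. In a uniformly random order, this precedence has probability at least $1/k$. Conditioned on an initial segment of the order, its probability is $0$, $1$, or $1/(|OFF(w)|+1)$. The method of conditional expectations therefore finds an order for which $\varphi$ is false on at least a $1/k$ fraction of the exposed vectors.

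Let $f$ be a minimum extension, so that $T(f)\subseteq T^\uparrow$. Let $g$ be the number of its false vectors in $T^\uparrow$, and let $g_1$ be the number of these with $|N_f(w)|=1$. The latter vectors are exposed. Indeed, for $v\in T$ with $v\le w$, Lemma 3.1 gives $N_f(w)=I(v;f)\subseteq I(v)$.

By Lemma 3.2, $g\le 2g-g_1\le|T(f)|$. Hence
$$|T(\varphi)|\le|T(f)|+g-\frac{g_1}{k}=|T(f)|+\frac{2g-g_1}{k}+\Bigl(1-\frac2k\Bigr)g\le\Bigl(2-\frac1k\Bigr)|T(f)|.\qquad∎$$

## 4. A coloring problem with a large gap.

A *list graph* on $m$ colors is a simple graph $G=(V,E)$ with a nonempty list $S(u)\subseteq[m]$ at each vertex. Adjacent vertices will be required to receive the same color.

**Definition 4.1.** Let $0<\varepsilon<1$, and let $K$ be a positive integer.

(a) $G$ is *$\varepsilon$-consistent* if there are a set $W\subseteq V$ with $|W|\ge(1-\varepsilon)|V|$ and colors $c(u)\in S(u)$, $u\in W$, such that adjacent vertices of $W$ have equal colors.

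(b) $G$ is *$(\varepsilon,K)$-conflicting* if the following holds. For every $W\subseteq V$ with $|W|\ge\varepsilon|V|$ and all sets $H(u)\subseteq[m]$, $u\in W$, of size at most $K$, there are adjacent $u,u'\in W$ with
$$H(u)\cap S(u')=H(u')\cap S(u)=\emptyset.\tag{4.1}$$

In this section, we reduce unique games to the task of distinguishing these two cases in graphs of bounded degree.

### 4.1. Unique games.

A *unique game* $\Gamma$ with alphabet $[R]$ is a bipartite multigraph with sides $A$ and $B$ and no isolated vertices, together with a permutation $\pi_e$ of $[R]$ for each edge $e$. A labeling $\ell:A\cup B\to[R]$ *satisfies* $e=(a,b)$ if $\ell(a)=\pi_e(\ell(b))$. The largest fraction of edges satisfied by a labeling is denoted by $\mathrm{val}(\Gamma)$.

**Problem GAP-UG($\eta,R$)**

*Input:* A unique game $\Gamma$ with alphabet $[R]$ such that $\mathrm{val}(\Gamma)\ge1-\eta$ or $\mathrm{val}(\Gamma)\le\eta$.

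*Question:* Is $\mathrm{val}(\Gamma)\ge1-\eta$?

The UGC states that for each $\eta\in(0,1/2)$ there is an $R$ for which this problem is NP-hard [12]; see [13] for the removal of edge weights. We need games of bounded degree. The following degree reduction is standard [6, 18], and we include a proof to fix the order of the parameters.

**Lemma 4.1.** *For every $s>0$ there are $\eta_0>0$ and an integer $d$ such that any unique game $\Gamma$ can be transformed in polynomial time into a game $\Gamma'$ on the same alphabet with the following properties. All degrees on side $A$ equal $d$, and all degrees on side $B$ equal $d^2$. Moreover, $\mathrm{val}(\Gamma')\ge\mathrm{val}(\Gamma)$, and $\mathrm{val}(\Gamma)\le\eta_0$ implies $\mathrm{val}(\Gamma')<s$.*

*Proof.* For every $\gamma>0$ there is a $d$ with the following property. For each $N$, one can construct in time polynomial in $N$ a symmetric stochastic $N\times N$ matrix $M$ such that $dM$ is integral and $\|Mg\|_2\le\gamma\|g\|_2$ whenever $g$ has mean zero. A fixed power of the lazy random walk on an explicit expander will do (see [5]).

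Consider $b\in B$, and number its incident edges $1,\dots,N$. Replace $b$ by vertices $b_1,\dots,b_N$. Attach $dM_{ij}$ copies of edge $j$ to $b_i$, keeping its other end and its permutation. Do this for every $b$. Each old edge has $d$ copies, so the value does not decrease.

Fix a labeling of $A$. For a given $b$ and $l\in[R]$, let $g_l\in\{0,1\}^N$ indicate the edges that would be satisfied by label $l$ at $b$, and let $\nu_l$ be its mean. Then $\sum_l\nu_l=1$. Any label at $b_i$ satisfies at most a fraction $\max_l(Mg_l)_i$ of its edges, and
$$\frac1N\sum_i\max_l(Mg_l)_i^2\le\frac1N\sum_l\|Mg_l\|_2^2\le\sum_l(\nu_l^2+\gamma^2\nu_l)\le\max_l\nu_l+\gamma^2.$$
Average over $b$ in proportion to its degree and apply the Cauchy–Schwarz inequality. The new value is at most $(\mathrm{val}(\Gamma)+\gamma^2)^{1/2}$.

Now apply the same operation to side $A$. This gives the stated degrees and
$$\mathrm{val}(\Gamma')\le\bigl((\mathrm{val}(\Gamma)+\gamma^2)^{1/2}+\gamma^2\bigr)^{1/2}.$$
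Take $\eta_0=\gamma^2$ with $\gamma$ sufficiently small. ∎

Let $\Omega$ be a finite set with the uniform measure, and fix an orthonormal basis of $\mathbb R^\Omega$ containing the constant function 1. Expand the indicator function of a set $Y\subseteq\Omega^R$ in the product basis. The *influence* $\mathrm{Inf}_j^{\le D}(Y)$ is the sum of the squared coefficients of those basis functions that have at most $D$ nonconstant factors, one of them in position $j$. Parseval's identity gives
$$\sum_j\mathrm{Inf}_j^{\le D}(Y)\le D.\tag{4.2}$$
We use the following special case of [7, Theorem 3.1].

**Proposition 4.1** (Dinur, Mossel, and Regev [7]). *Let $M$ be a symmetric, irreducible, aperiodic stochastic matrix on $\Omega$, and let $\beta>0$. There are $\xi>0$ and an integer $D$, both independent of $R$, with the following property. If $Y,Y'\subseteq\Omega^R$ have density at least $\beta$ and*
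$$\prod_{j=1}^R M(y_j,y'_j)=0\quad\text{for all }y\in Y,\ y'\in Y',$$
*then some $j$ satisfies $\mathrm{Inf}_j^{\le D}(Y)\ge\xi$ and $\mathrm{Inf}_j^{\le D}(Y')\ge\xi$.*

### 4.2. Constructing the list graph.

The gap comes from the following fact. If a few colors are selected for each of many lists, then there are two nearly equal lists, each of which avoids the selection made for the other.

**Lemma 4.2.** *Let $q\ge K\ge1$ and $\rho>0$, and let $m$ be sufficiently large. Suppose that $\mathcal S$ contains at least a $\rho$ fraction of the $q$-subsets of $[m]$, and that a set $H_S\subseteq[m]$ of size at most $K$ is given for each $S\in\mathcal S$. Then there are distinct $S,S'\in\mathcal S$ with*
$$|S\cap S'|\ge q-K\quad\text{and}\quad H_S\cap S'=H_{S'}\cap S=\emptyset.$$

*Proof.* For each $S$, choose a $K$-set $P_S$ with $H_S\cap S\subseteq P_S\subseteq S$. Group the members of $\mathcal S$ according to $S\setminus P_S$. Some group, say the one with $S\setminus P_S=C$, has size
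$$N\ge\rho\binom mq\Big/\binom m{q-K}.$$
The right side grows as a positive constant times $m^K$. Hence $N>1+2Km^{K-1}$ for large $m$.

For each $S$, at most $Km^{K-1}$ members $S'$ of the group have $P_{S'}\cap H_S\ne\emptyset$. Thus at most $N(1+2Km^{K-1})<N^2$ ordered pairs in the group satisfy one of
$$S=S',\qquad P_{S'}\cap H_S\ne\emptyset,\qquad P_S\cap H_{S'}\ne\emptyset.$$
Any other pair has the required properties, because both $H_S$ and $H_{S'}$ avoid $C$. ∎

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ and $K\ge1$, there are $\eta\in(0,1/2)$ and $m$ with the following property. For each fixed $R$, a unique game $\Gamma$ with alphabet $[R]$ can be transformed in polynomial time into a list graph $G$ on $m$ colors, of maximum degree at most a constant $\Delta=\Delta(\varepsilon,K,R)$, such that*

(i) *if $\mathrm{val}(\Gamma)\ge1-\eta$, then $G$ is $\varepsilon$-consistent;*

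(ii) *if $\mathrm{val}(\Gamma)\le\eta$, then $G$ is $(\varepsilon,K)$-conflicting.*

*Proof.* We first choose the constants. Put $q=\lceil4K/\varepsilon\rceil$, and take $m$ from Lemma 4.2 with $\rho=\varepsilon/3$. Let $\Omega$ be the disjoint union of sets $C$, $P$, and $Z$ of sizes $q-K$, $K$, and $2K$. The members of $Z$ are called *stars*, and none of them is a color.

Define a symmetric matrix $M$ on $\Omega$ as follows. Entries between $P$ and $Z$ equal $1/(2K)$, entries between $C$ and $Z$ equal $1/(4q)$, and all other off-diagonal entries are zero. Choose the diagonal so that each row sums to 1. The diagonal is then zero on $P$ and positive on $C\cup Z$. Hence $M$ is stochastic, irreducible, and aperiodic, and
$$M(\omega,\omega')>0\ \Longrightarrow\ \omega=\omega'\in C,\text{ or one of }\omega,\omega'\text{ is a star}.\tag{4.3}$$
Take $\xi$ and $D$ from Proposition 4.1 with $\beta=\varepsilon/(3\cdot2^m)$. Put
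$$N_0=(2^m+1)^{\binom mq},\qquad s=\frac{\varepsilon}{3N_0}\Bigl(\frac{\xi}{D}\Bigr)^2.$$
Take $\eta_0$ and $d$ from Lemma 4.1, and put $\eta=\min\{\eta_0,\varepsilon/(2d)\}$. None of these constants depends on $R$.

*Construction.* Apply Lemma 4.1 to $\Gamma$, and let $A$ and $B$ be the sides of the resulting game $\Gamma'$. The vertices of $G$ are the triples
$$(a,S,y),\qquad a\in A,\quad S\subseteq[m],\quad |S|=q,\quad y\in(S\cup Z)^R.$$
The list of $(a,S,y)$ is $S$. Distinct vertices $(a,S,y)$ and $(a',S',y')$ are adjacent if $\Gamma'$ has edges $e=(a,b)$ and $e'=(a',b)$, possibly equal, such that for every $j\in[R]$,
$$y_{\pi_e(j)}=y'_{\pi_{e'}(j)},\text{ or one of these two symbols is a star}.\tag{4.4}$$
All degrees are at most $d^3\binom mq(q+2K)^R$, and the construction takes polynomial time for fixed $R$.

(i) Take a labeling $\ell$ that violates at most an $\eta$ fraction of the edges of $\Gamma'$. Let $W$ consist of the triples $(a,S,y)$ such that all edges at $a$ are satisfied and $y_{\ell(a)}$ is not a star. The fraction of vertices outside $W$ is at most $d\eta+2K/(q+2K)\le\varepsilon$. Give $(a,S,y)\in W$ the color $y_{\ell(a)}\in S$. Applying (4.4) with $j=\ell(b)$ shows that adjacent vertices of $W$ have equal colors.

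(ii) Suppose that a set $W$ of density at least $\varepsilon$ and sets $H(u)$ of size at most $K$ admit no adjacent pair satisfying (4.1). We show that $\mathrm{val}(\Gamma')\ge s$, contrary to Lemma 4.1.

Call $(a,S)$ *rich* if $(a,S,y)\in W$ for at least an $\varepsilon/3$ fraction of the words $y$. Call $a$ *rich* if $(a,S)$ is rich for at least an $\varepsilon/3$ fraction of the sets $S$. If $a$ is not rich, at most a $2\varepsilon/3$ fraction of its triples lie in $W$. Hence at least $\varepsilon|A|/3$ vertices of $A$ are rich.

For each rich pair $(a,S)$, let $H_{a,S}$ be a most frequent value of $H(a,S,y)$ among its triples in $W$. Let $Y_{a,S}$ be the set of words $y$ with $(a,S,y)\in W$ that give this value. Its density is at least $\beta$.

There are at most $N_0$ possible partial maps $S\mapsto H_{a,S}$. Thus some set $A'$ of at least $\varepsilon|A|/(3N_0)$ rich vertices shares one such map, say $S\mapsto H_S$. Apply Lemma 4.2 to this map, and fix the resulting distinct sets $S$ and $S'$. For all $a,a'\in A'$, $y\in Y_{a,S}$, and $y'\in Y_{a',S'}$, the vertices $(a,S,y)$ and $(a',S',y')$ are distinct, lie in $W$, and satisfy (4.1). They are therefore nonadjacent.

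Choose $q-K$ elements of $S\cap S'$. Identify each of $S\cup Z$ and $S'\cup Z$ with $\Omega$, fixing the stars and mapping the chosen elements onto $C$ in the same way. For $a\in A'$, define
$$J(a)=\{j\mid\mathrm{Inf}_j^{\le D}(Y_{a,S})\ge\xi\},\qquad J'(a)=\{j\mid\mathrm{Inf}_j^{\le D}(Y_{a,S'})\ge\xi\}.$$
By (4.2), these sets have size at most $D/\xi$.

Let $e=(a,b)$ and $e'=(a',b)$ be edges with $a,a'\in A'$. By nonadjacency and (4.3), Proposition 4.1 applies to
$$\{y\circ\pi_e\mid y\in Y_{a,S}\}\quad\text{and}\quad\{y'\circ\pi_{e'}\mid y'\in Y_{a',S'}\}.$$
Permuting coordinates permutes influences, so
$$\pi_e^{-1}(J(a))\cap\pi_{e'}^{-1}(J'(a'))\ne\emptyset.\tag{4.5}$$
Taking $e=e'$ shows that all the sets $J(a)$ and $J'(a)$ are nonempty.

Label each $a\in A'$ by a uniformly random member of $J(a)$. For each $b$ with a neighbor in $A'$, fix one edge $e'=(a',b)$ with $a'\in A'$, and label $b$ by a uniformly random member of $\pi_{e'}^{-1}(J'(a'))$. Make these choices independently, and label the other vertices arbitrarily. By (4.5), each edge incident with $A'$ is satisfied with probability at least $(\xi/D)^2$. All vertices of $A$ have the same degree, so the expected fraction of satisfied edges is at least $s$. ∎

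## 5. Hardness of approximating minimum Horn extensions.

Fix a rational $\delta\in(0,1)$, and put
$$r=\lceil\ln(3/\delta)\rceil,\qquad \varepsilon=\frac{\delta}{3(r+1)},\qquad K=\Bigl\lceil\frac{3}{\lambda\delta}\Bigr\rceil.\tag{5.1}$$
Let $G=(V,E)$ be a list graph on $m$ colors with maximum degree at most $\Delta$, where $m$ and $\Delta$ are constants. Taking disjoint copies of $G$ preserves both properties in Definition 4.1. We may therefore assume that $\lambda|V|\ge1/\varepsilon$.

### 5.1. Constructing the pdBf.

A *face* of $G$ is the empty set, a singleton $\{u\}$, or an edge $\{u,u'\}$. Extend the lists to faces by
$$S(\emptyset)=[m],\qquad S(\{u\})=S(u),\qquad S(\{u,u'\})=S(u)\cup S(u').$$
Put
$$\theta=\frac{\lambda|V|}{1+\lambda|V|+\lambda^2|E|},\qquad t=\lceil r/\theta\rceil.$$
Since $\theta\ge1/(2+\lambda\Delta)$, the number $t$ is bounded by a constant. Also,
$$r\le t\theta\le r+1.\tag{5.2}$$

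A *cell* is a $t$-tuple $\sigma=(\sigma_1,\dots,\sigma_t)$ of faces. We write $\sigma\subseteq\tau$ if $\sigma_i\subseteq\tau_i$ for all $i$. The Boolean variables are indexed by the disjoint union of $[t]\times V$ and $\Lambda=[m]^t$. For each cell, define
$$Q(\sigma)=\{(i,u)\mid i\in[t],\ u\in\sigma_i\},\qquad L(\sigma)=S(\sigma_1)\times\dots\times S(\sigma_t)\subseteq\Lambda,$$
and let $v^\sigma$ be the vector with $OFF(v^\sigma)=Q(\sigma)\cup\Lambda$. Our pdBf has $F=\emptyset$ and
$$T=\Bigl\{v^\sigma+\sum_{j\in X}e_j\ \Big|\ \sigma\text{ a cell},\ X\subseteq OFF(v^\sigma)\setminus L(\sigma),\ |X|\le K\Bigr\}.\tag{5.3}$$
The vectors with $X\ne\emptyset$ will enforce the lists without the use of false examples. There are polynomially many cells, and each vector in $T$ has at most $2t+m^t$ zeros. Hence both $T$ and $T^\uparrow$ can be listed in polynomial time.

Subsets of faces are faces, so $T^\uparrow$ is the disjoint union of the *blocks*
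$$B_\sigma=\{w\mid OFF(w)\setminus\Lambda=Q(\sigma)\}.$$
For $w\in B_\sigma$ and any cell $\tau$,
$$w\ge v^\tau\iff\sigma\subseteq\tau.\tag{5.4}$$
A *random cell* is one chosen with probability $\mu(B_\sigma)/\mu(T^\uparrow)$.

**Lemma 5.1.** *The components of a random cell are independent. Each component equals any given singleton with probability $\theta/|V|$, and is empty with probability at most $\theta\varepsilon$.*

*Proof.* We have $\mu(B_\sigma)=p^{t|V|}\prod_i\lambda^{|\sigma_i|}$. Thus the components are independent, and a face of size $h$ has probability $\lambda^h/(1+\lambda|V|+\lambda^2|E|)$. For $h=1$, this is $\theta/|V|$. For $h=0$, it is $\theta/(\lambda|V|)\le\theta\varepsilon$. ∎

### 5.2. Estimating the optimum.

**Lemma 5.2.** *If $G$ is $\varepsilon$-consistent, then $\mathrm{opt}(T,\emptyset)\le(1-p+\delta)\,\mu(T^\uparrow)$.*

*Proof.* Take $W$ and $c$ from Definition 4.1(a). Give each face that contains a vertex $u\in W$ the color $c(u)$. This is well defined, since adjacent vertices of $W$ have equal colors. Give every other face an arbitrary color from its list.

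Let $z(\sigma)\in L(\sigma)$ be the tuple of colors of the components of $\sigma$, and define the Horn DNF
$$\varphi=\bigvee_\sigma\Bigl(\bigwedge_{j\in ON(v^\sigma)}x_j\Bigr)\bar x_{z(\sigma)}.$$
The term of $\sigma$ is true on all vectors that $\sigma$ contributes to (5.3). Hence $\varphi$ is an extension, and clearly $T(\varphi)\subseteq T^\uparrow$.

Call $\sigma$ *clean* if each component is an edge or a singleton contained in $W$. If $\sigma$ is clean and $\sigma\subseteq\tau$, then $z(\tau)=z(\sigma)$. By (5.4), $\varphi$ then coincides with $\bar x_{z(\sigma)}$ on $B_\sigma$, so
$$\mu(T(\varphi)\cap B_\sigma)=(1-p)\,\mu(B_\sigma).$$
By Lemma 5.1 and (5.2), a random cell fails to be clean with probability at most $2t\theta\varepsilon\le\delta$. Summing over the blocks proves the claim. ∎

For the other direction, let $f$ be an arbitrary Horn extension of $(T,\emptyset)$.

**Lemma 5.3.** *For every cell $\tau$, either $|I(v^\tau;f)|>K$ or $I(v^\tau;f)\cap L(\tau)\ne\emptyset$.*

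*Proof.* If no false vector lies above $v^\tau$, then $I(v^\tau;f)=OFF(v^\tau)$, which contains the nonempty set $L(\tau)$. Otherwise $v^\tau+\sum_{j\in I(v^\tau;f)}e_j$ is false by Lemma 3.1(i). If both alternatives failed, this vector would belong to $T$ by (5.3). ∎

Put
$$I^*(\sigma)=\bigcup_{\tau\supseteq\sigma}I(v^\tau;f),$$
and call $\sigma$ *narrow* if $|I^*(\sigma)|\le K$.

**Lemma 5.4.** *If $G$ is $(\varepsilon,K)$-conflicting, then a random cell is narrow with probability at most $2\delta/3$.*

*Proof.* Fix $i\in[t]$ and all components other than the $i$th. Let $\sigma^u$ be the cell obtained by putting $\{u\}$ in position $i$, and let $W$ be the set of vertices $u$ for which $\sigma^u$ is narrow. We claim that $|W|<\varepsilon|V|$.

Suppose not. For $u\in W$, put
$$H(u)=\{z_i\mid z\in I^*(\sigma^u)\cap\Lambda\}.$$
These sets have size at most $K$, so some adjacent $u,u'\in W$ satisfy (4.1). Let $\tau$ be the cell obtained by putting $\{u,u'\}$ in position $i$. Then
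$$I(v^\tau;f)\subseteq I^*(\sigma^u)\cap I^*(\sigma^{u'}).$$
In particular $|I(v^\tau;f)|\le K$, so Lemma 5.3 gives some $z\in I(v^\tau;f)\cap L(\tau)$. Its $i$th component lies in both $H(u)$ and $H(u')$, and also in $S(u)\cup S(u')$. This contradicts (4.1) and proves the claim.

By the claim and Lemma 5.1, the probability that $\sigma$ is narrow and $\sigma_i$ is a singleton is at most $\theta\varepsilon$. The probability that no component is a singleton is $(1-\theta)^t$. Therefore, by (5.1) and (5.2),
$$\Pr[\sigma\text{ is narrow}]\le(1-\theta)^t+t\theta\varepsilon\le \exp(-r)+(r+1)\varepsilon\le\frac{2\delta}{3}.\qquad∎$$

**Lemma 5.5.** *If $G$ is $(\varepsilon,K)$-conflicting, then $\mathrm{opt}(T,\emptyset)\ge(1-\delta)\,\mu(T^\uparrow)$.*

*Proof.* Let $w$ be a false vector in a block $B_\sigma$ whose cell is not narrow. By (5.4) and Lemma 3.1(ii), $N_f(w)\supseteq I^*(\sigma)$, so $|N_f(w)|>K$. By Lemma 3.2, all such vectors together have measure at most
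$$\frac{\mu(T(f))}{\lambda K}\le\frac\delta3\,\mu(T(f)).$$
Every other vector of $T^\uparrow$ is true or lies in the block of a narrow cell. Lemma 5.4 gives
$$\mu(T^\uparrow)\le\Bigl(1+\frac\delta3\Bigr)\mu(T(f))+\frac{2\delta}3\,\mu(T^\uparrow).$$
The claim follows from $(1-2\delta/3)/(1+\delta/3)\ge1-\delta$. ∎

### 5.3. The main theorem.

**Theorem 5.1.** *For all rational $p,\delta\in(0,1)$, there is an $\eta\in(0,1/2)$ with the following property. For each fixed $R$, there are a constant $k$ and a deterministic polynomial time algorithm that transforms a unique game $\Gamma$ with alphabet $[R]$ into a nonempty set $T$ of vectors, each with at most $k$ zeros, such that*

(i) *if $\mathrm{val}(\Gamma)\ge1-\eta$, then $\mathrm{opt}(T,\emptyset)\le(1-p+\delta)\,\mu(T^\uparrow)$;*

(ii) *if $\mathrm{val}(\Gamma)\le\eta$, then $\mathrm{opt}(T,\emptyset)\ge(1-\delta)\,\mu(T^\uparrow)$.*

*Proof.* Choose $\varepsilon$ and $K$ by (5.1). They depend only on $p$ and $\delta$. Apply Theorem 4.1, and then the construction of subsection 5.1. Lemmas 5.2 and 5.5 give (i) and (ii). ∎

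**Theorem 5.2.** *Assume the UGC. For every rational $p\in(0,1)$ and every $\alpha$ with $1\le\alpha<1/(1-p)$, there is a constant $k$ such that finding an $\alpha$-approximation for MIN-H-EXTENSION($p$) is NP-hard, even if $F=\emptyset$ and every vector of $T$ has at most $k$ zeros. In particular, minimum Horn extensions are NP-hard to approximate within any constant factor smaller than 2.*

*Proof.* Choose a rational $\delta>0$ with $\alpha(1-p+\delta)<1-\delta$. Take $\eta$ from Theorem 5.1 and $R$ from the UGC. Given an instance of GAP-UG($\eta,R$), construct $T$, and let $\varphi$ be an $\alpha$-approximation for $(T,\emptyset)$. By listing $T^\uparrow$, we can compute
$$\mu(T(\varphi)\cap T^\uparrow)\big/\mu(T^\uparrow)$$
in polynomial time. In case (i), this ratio is smaller than $1-\delta$. In case (ii), it is at least $1-\delta$ by Lemma 3.3. This decides the instance. ∎

The proof uses the output only to evaluate it on given vectors. The theorem therefore also holds if the extension may be output as an arbitrary Boolean circuit.

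## 6. Horn lower bounds of a CNF.

Let $\Phi$ be a conjunctive normal form (CNF) without tautological clauses. A CNF is *Horn* if each clause has at most one positive literal. A *Horn lower bound* of $\Phi$ is a Horn CNF $\Psi$ that implies $\Phi$, and it is a *Horn core* if its set of models is maximal among such bounds [11, 20]. A *Horn strengthening* of $\Phi$ is obtained by deleting all but one of the positive literals from each clause that has any. Define the *cost* of $\Psi$ to be the $\mu$-measure of the assignments that falsify it.

**Theorem 6.1.** *The cost of every Horn core and every Horn strengthening of $\Phi$ is at most $1/(1-p)$ times the least cost of a Horn lower bound. Under the UGC, finding a Horn lower bound within any smaller constant factor is NP-hard.*

*Proof.* Let $T$ be the set of assignments that falsify $\Phi$. The negations of the Horn lower bounds are exactly the Horn extensions of $(T,\emptyset)$, and Horn cores correspond to minimal extensions. Theorem 3.1 places no restriction on $|T|$, so it gives the claim for cores.

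Suppose that $w$ falsifies a strengthened clause. Let $v$ have ones exactly at the negated variables of that clause. Then $w\ge v$, and $v$ falsifies the original clause. Thus $w\in T^\uparrow$, and Theorem 3.1 gives the claim for strengthenings.

For hardness, take $T$ from Theorem 5.2. Let $\Phi$ contain, for each $v\in T$, the clause whose only falsifying assignment is $v$. ∎

## 7. Conclusion and future research.

Every minimal Horn extension has at most twice as many true vectors as a minimum one. Under the UGC, no polynomial time algorithm guarantees a smaller constant factor unless P = NP. Under these assumptions, the algorithms of [4, 14] already have the best possible worst-case ratio. The same holds, with ratio $1/(1-p)$, for every fixed rational bias $p\in(0,1)$.

Two questions remain. The first is the exact threshold when each vector of $T$ has at most $k$ zeros. For $p=1/2$, it is at most $2-1/k$ and, under the same assumptions, tends to 2. The second concerns instances in which $T^\uparrow$ occupies a constant fraction of the cube. In our hard instances this fraction is exponentially small, so our lower bound concerns relative error only.
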